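# Beating Greedy for Streaming Matching in Rank-3 Hypergraphs, via Fractional Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic one-pass semi-streaming algorithm that finds a 2.994-approximate maximum weight matching in hypergraphs whose edges have at most three vertices and polynomially bounded weights. Without weights the ratio is 2.971. The best previous ratios were $3+\epsilon$ and $3$, the latter being that of the greedy algorithm. Thus greedy, which is known to be optimal for graphs, is not optimal in rank three. The algorithm stores $O(n\log n)$ edges and optimizes over them exactly, so its last step may take exponential time. For any fixed rank $p$, the method gives ratio $O(\log p)$ in place of $p$, provided that every three vertices lie in only polylogarithmically many edges. We also disprove the conjecture of Crouch and Stubbs that exact post-processing improves their graph algorithm to ratio $3.5+\epsilon$.

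**1998 ACM Subject Classification** F.1.2 Modes of Computation, G.2.2 Graph Theory

**Keywords and phrases** Streaming Algorithms, Hypergraph Matching, 3-Dimensional Matching, Local Ratio, Rounding

## 1 Introduction

A hypergraph has *rank* $p$ if its edges have at most $p$ vertices. Matching in rank three, also called 3-set packing, includes 3-dimensional matching. In the semi-streaming model [6], the edges are read once, in an arbitrary order, with $O(n\operatorname{polylog}n)$ memory, where $n$ is the number of vertices. The greedy algorithm has ratio $p$ on unweighted inputs, and a long line of work has aimed to reach the same ratio with weights. Crouch and Stubbs [4] obtained $p^2+\epsilon$ by a reduction to greedy. Paz and Schwartzman [14] reached $2+\epsilon$ for graphs, and Reinstädtler et al. [16] extended their algorithm to ratio $p+\epsilon$ in rank $p$.

For graphs nothing better is possible. Assadi, Jiang and Xiang [1] recently proved that no one-pass semi-streaming algorithm improves on greedy by a constant. Greedy is also optimal for the intersection of $p$ matroids accessed through a common independence oracle [9]. To our knowledge, no constant ratio below $p$ was known for hypergraphs of any fixed rank $p$, even without weights and with unlimited time.

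We obtain such a ratio for $p=3$, with weights. The algorithm filters the stream through two simple rules and returns the best matching among the edges they keep. Crouch and Stubbs proposed the same post-processing for their graph algorithm and conjectured that it lowers the ratio from 4 to 3.5. We show that it does not, so the choice of edges to keep matters.

Our starting point is that *fractional* matchings can be approximated within a factor below $p$ once $p\ge3$. Our *convex rule* achieves this. It combines the stacks that Huang and Sellier [11] use for $b$-matching with the exponential prices of online allocation [2, 8]. Tröbst and Udwani [17] used such prices for online fractional hypergraph matching.

Rounding a general fractional matching loses far more than this gains. We show that in rank three, if each edge has a small fractional value, the only obstacles to rounding are the odd sets familiar from graph matching. Our *linear rule*, a slowed version of [14], supplies a second fractional matching. It has only the greedy ratio, but it leaves constant slack in every odd set. A mixture of the two can be rounded with almost no loss and keeps part of the gain.

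We state the results in §2 and prove the main theorem in §3. Unweighted inputs and higher ranks are treated in §4. In §5 we give the counterexample to the conjecture, and in §6 we list what remains open.

## 2 Definitions and Results

### 2.1 Hypergraph Streams and Fractional Matchings

The input is a stream of distinct edges on $n$ vertices. Except in §5, weights are integers in $[1,W]$ with $W=\operatorname{poly}(n)$. We fix a maximum weight matching $\mathrm{Opt}$. An algorithm has *ratio* $c$ if it returns a matching of weight at least $w(\mathrm{Opt})/c$. For a family $H$ of edges, $\nu_w(H)$ is the maximum weight of a matching in $H$. We write $z^+=\max(z,0)$.

For a nonnegative vector $x$ indexed by edges and a set $S$ of vertices, let

$$w(x)=\sum_e w(e)x_e,\qquad x(S)=\sum_{e\supseteq S}x_e,\qquad x[S]=\sum_e\Big\lfloor\frac{|e\cap S|}{2}\Big\rfloor x_e .$$

We call $x(S)$ the *mass* of $S$. The vector $x$ is a *fractional matching* if every vertex has mass at most 1. In that case $x[S]\le|S|/2$ for all $S$. We say that $x$ satisfies the *odd-set condition* if

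$$x[S]\le\frac{|S|-1}{2}\qquad\text{whenever $|S|\ge3$ is odd.}$$

### 2.2 Main Result

▶ **Theorem 1.** *There is a deterministic one-pass algorithm with ratio $2.994$ for maximum weight matching in hypergraphs of rank three with polynomially bounded weights. It uses $O(n\log^2n)$ bits. Its post-processing is an exhaustive search over the stored edges.*

▶ **Theorem 2.** *On unweighted hypergraphs of rank three, the same algorithm has ratio $2.971$ and uses $O(n\log n)$ bits.*

The constants in these space bounds are absolute but very large.

### 2.3 Higher Ranks and Graphs

For $\beta>0$ define

$$\rho(p,\beta)=\beta\Big(1+\frac{p}{e^\beta-1}\Big),\qquad \rho_p=\inf_{\beta>0}\rho(p,\beta).$$

Taking $\beta=\ln(1+p\ln p)$ shows that $\rho_p\le\ln p+\ln\ln p+O(1)$.

▶ **Theorem 3.** *Fix $p\ge3$ and $\epsilon>0$. Given $D$, a deterministic one-pass algorithm that stores $O(Dn\log n)$ edges and post-processes by exhaustive search has the following ratio in rank $p$, for polynomially bounded weights:*

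1. *$\rho_p+1+\epsilon$, if every two vertices lie in at most $D$ common edges;*
2. *$\frac32\rho_p+1+\epsilon$, if every three vertices lie in at most $D$ common edges.*

The graph algorithm of [4] keeps, for each integer $i$, a greedy matching of the edges of weight at least $(1+\epsilon)^i$.

▶ **Theorem 4.** *For every $\epsilon>0$ and $0<c<4/(1+\epsilon)$, there is a weighted bipartite graph stream on which the union of these greedy matchings contains no matching of weight at least $w(\mathrm{Opt})/c$.*

## 3 Algorithm

We describe the algorithm for general rank $p$. It has parameters $\beta>0$, a small $\epsilon>0$, and an integer $K$ large enough that $K(e^{\beta/K}-1)\le(1+\epsilon)\beta$. Write $\rho=\rho(p,\beta)$ and

$$\varphi(z)=\frac{e^{\beta z}-1}{e^\beta-1}.$$

This function is increasing and convex, with $\varphi(0)=0$ and $\varphi(1)=1$. Each arriving edge is offered to both of the following rules, which do not interact.

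**Linear rule.** Each vertex has a potential $a(v)$, initially 0. Write $a(e)=\sum_{v\in e}a(v)$. If $a(e)<w(e)$, store $e$ in $H_A$ and add $w(e)/K$ to $a(v)$ for every $v\in e$.

**Convex rule.** Each vertex has $K$ stacks, initially of height 0. Let $\tau(v)$ be the smallest height at $v$, and let $\ell_v(t)$ be the fraction of its stacks that are higher than $t$. Define prices

$$b(v)=\int_0^\infty\varphi(\ell_v(t))\,dt,\qquad b(e)=\sum_{v\in e}b(v).$$

If $(1+\epsilon)b(e)<w(e)$, store $e$ in $H_B$ with *gain*

$$\gamma(e)=w(e)-\sum_{v\in e}\tau(v).$$

Then, at every $v\in e$, push $e$ onto a lowest stack and raise that stack by $\gamma(e)$.

**Output.** Return a maximum weight matching of $H=H_A\cup H_B$, found by exhaustive search in space linear in the size of $H$.

Since $\ell_v(t)=1$ for $t<\tau(v)$, we have $\tau(v)\le b(v)$, so gains are positive. Potentials and prices never decrease. The analysis tolerates a relative error of $\epsilon/2$ in the price comparison, so $O(\log n)$-bit arithmetic suffices. Put

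$$\Gamma_A=\frac1K\sum_{e\in H_A}w(e),\qquad \Gamma_B=\frac1K\sum_{e\in H_B}\gamma(e).$$

▶ **Lemma 5.** *$|H_A|=O(Kn\log(2KW))$ and $|H_B|=O(\epsilon^{-1}Kn\log(2W))$.*

**Proof.** Once an edge at $v$ has been stored in $H_A$, the potential $a(v)$ stays in $[1/K,2W]$. Each further such edge multiplies it by at least $1+1/K$.

In the convex rule, $\gamma(e)\ge w(e)-b(e)>\epsilon b(e)\ge\epsilon\tau(v)$. So a push onto a nonempty stack multiplies its height by at least $1+\epsilon$. Nonzero heights are integers in $[1,W]$, because $\tau(v)+\gamma(e)\le w(e)$. ◀

### 3.1 The Linear Rule

The usual way to extract a matching from $H_A$ is a greedy scan in reverse order of arrival [14]. We show that forbidding a random half of all vertex pairs costs this scan almost nothing, and that it creates slack in all odd sets at once.

▶ **Lemma 6.** *Let $p=3$, $0<\delta\le1$ and $K\ge8/(\epsilon\delta)$. Every $F\subseteq H_A$ supports a fractional matching $x$ such that*

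1. *$x_e\le\delta$ for all $e$;*
2. *$(1+\epsilon)w(x)\ge w(F)/K$;*
3. *$x[S]\le\frac{|S|-1}2-\frac18$ whenever $|S|\ge3$ is odd.*

**Proof.** Independently, declare each vertex pair *open* with probability $1/2$ and each edge *active* with probability $\delta$. Scan $F$ in reverse order of arrival. Select an edge if it is active, all its pairs are open, and it is disjoint from the edges already selected. Let $M$ be the resulting matching, and set $x_e=\Pr[e\in M]$. Then $x$ is a fractional matching with property 1.

We use the following observation twice. *Closing pairs that lie in no edge selected so far does not change the scan so far.*

*Property 2.* Fix $f\in F$, and let $j_f$ be the number of its vertices that are covered when the scan reaches it. Consider also the *forced* scan, in which all pairs of $f$ are treated as open, stopped just before $f$. Let $j^*$ be the corresponding count. The forced scan is independent of the true states of the pairs of $f$ and of whether $f$ is active. Condition on it.

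At most one pair of $f$ lies inside an edge selected by the forced scan. Indeed, two such pairs would intersect, so they would lie in the same selected edge, which would then equal $f$. There are three cases.

- One pair of $f$ lies inside a selected edge. Then $j^*\ge2$. With probability $1/2$ this pair is truly open and the two scans agree. So the conditional expectation of $j_f$ is at least 1.
- No pair of $f$ does, and $j^*\ge1$. The scans agree, so $j_f\ge1$.
- $j^*=0$. The scans agree, and $f$ is selected with conditional probability at least $\delta/8$.

Therefore

$$1\le \mathbb E[j_f]+\frac8\delta x_f. \tag{1}$$

When an edge $e\in H_A$ arrived, its potential $a(e)$ was less than $w(e)$. Hence

$$\sum_{f\in F}\frac{w(f)}K\,j_f=\sum_{e\in M}\ \sum_{\substack{f\in F\\ f\text{ arrived before }e}}\frac{w(f)}K\,|e\cap f|\le w(M).$$

Multiplying (1) by $w(f)/K$ and summing over $F$ gives $w(F)/K\le(1+\frac8{\delta K})w(x)$.

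*Property 3.* Let $|S|=2m+1$, and say that an edge *counts* if it has at least two vertices in $S$. At most $m$ edges of $M$ count. We show that, with probability at least $1/8$, at most $m-1$ do.

This bound holds if at least four vertices of $S$ stay uncovered. Otherwise, stop at the first moment when the set $R$ of uncovered vertices of $S$ has size at most three.

Suppose $|R|\le1$. Then the last selection reduced the number of uncovered vertices from four to one. Before it, $2m-3$ vertices of $S$ were covered, so at most $m-2$ selected edges counted. No later selection counts, and the total is at most $m-1$.

Suppose $|R|\in\{2,3\}$. Then at most $m-1$ selected edges count so far, and no later selection counts if all pairs inside $R$ are closed. Condition on the selections so far and on all random choices except the states of these pairs. At most eight assignments of states are consistent with the conditioning, and they are equally likely. By the observation, the assignment that closes all these pairs is one of them. ◀

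### 3.2 The Convex Rule

▶ **Lemma 7.** *At the end of the stream, $\sum_vb(v)\le(1+\epsilon)\rho\,\Gamma_B$.*

**Proof.** Storing $e$ raises $\ell_v(t)$ by $1/K$ for $v\in e$ and $\tau(v)\le t<\tau(v)+\gamma(e)$. We have

$$\varphi\Big(z+\frac1K\Big)-\varphi(z)=(e^{\beta/K}-1)\Big(\varphi(z)+\frac1{e^\beta-1}\Big).$$

Also $\int_{\tau(v)}^\infty\varphi(\ell_v(t))\,dt=b(v)-\tau(v)$. So, in terms of the values before the push, $b(v)$ grows by at most

$$\frac{(1+\epsilon)\beta}{K}\Big(b(v)-\tau(v)+\frac{\gamma(e)}{e^\beta-1}\Big).$$

Since $b(e)<w(e)$, we have $\sum_{v\in e}(b(v)-\tau(v))\le\gamma(e)$. The total growth is therefore at most $(1+\epsilon)\rho\,\gamma(e)/K$. ◀

From now on, potentials, prices and heights have their final values unless stated otherwise. Prices account for rejected edges, but an edge of $\mathrm{Opt}$ that was stored may have a low price. We will need to put some such edges directly into the solution.

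For a matching $O\subseteq H$, define *reduced weights*

$$w_O(e)=\Big(w(e)-\sum_{o\in O:\ o\cap e\ne\emptyset}w(o)\Big)^+ .$$

Take any matching whose edges have positive reduced weight, and add the edges of $O$ that it does not meet. This shows that

$$\nu_w(H)\ge w(O)+\nu_{w_O}(H). \tag{2}$$

We measure the cost of making room for an edge $o$ by

$$h(o)=\sum_{v\in o}\int_0^{w(o)}\ell_v(t)\,dt=\frac1K\sum_{\text{stacks at vertices of }o}\min\{\text{height},\,w(o)\}.$$

▶ **Lemma 8.** *For every matching $O\subseteq H$, the family $H_B$ supports a fractional matching $x$ with all entries at most $1/K$ and*

$$w_O(x)\ge\Gamma_B-\sum_{o\in O}h(o).$$

**Proof.** Call a stack at a vertex of $o\in O$ *low* if its height is at most $w(o)$, and *high* otherwise. Discard every edge that lies in a low stack. The total gain discarded is at most the sum of the heights of the low stacks.

Scan the other edges of $H_B$ in reverse order of arrival. Select an edge if it shares no stack with an edge already selected. Let $T$ be the selected set, and put $x_e=1/K$ for $e\in T$. Each vertex has $K$ stacks, so $x$ is a fractional matching.

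The weight of an edge equals its gain plus the gains below it in each of its stacks. Every scanned edge is selected or lies below a selected edge. Hence $w(T)$ is at least $K\Gamma_B$ minus the heights of the low stacks.

The number of edges of $T$ that meet $o\in O$ is at most the number of high stacks at vertices of $o$. So passing from $w$ to $w_O$ costs at most $w(o)$ for each such stack. The two losses together are at most $K\sum_{o\in O}h(o)$. ◀

### 3.3 Rounding

We use two published results.

- **Edmonds [5].** A fractional matching of a graph that satisfies the odd-set condition is a convex combination of matchings.
- **Kahn [12], extending Pippenger and Spencer [15].** For every $k$ and $\epsilon>0$ there is $\delta_0>0$ with the following property for all large $\Lambda$. If a $k$-uniform hypergraph has degrees at most $\Lambda$, and every pair of vertices lies in at most $\delta_0\Lambda$ edges, then its edges can be partitioned into at most $(1+\epsilon)\Lambda$ matchings.

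▶ **Lemma 9.** *For every $p$ and $\epsilon>0$ there is $\delta_0>0$ such that the following holds. If $x$ is a fractional matching of a rank-$p$ hypergraph $H$, and every pair has mass at most $\delta_0$, then $\nu_w(H)\ge(1-\epsilon)w(x)$ for all nonnegative weights $w$.*

**Proof.** Take $\lfloor\Lambda x_e\rfloor$ copies of each edge $e$, and pad each copy with private vertices to size $p+1$. Apply Kahn's theorem, keep the heaviest matching of the partition, and let $\Lambda\to\infty$. ◀

Our fractional matchings may have pairs of large mass. The next lemma allows this. It is a weighted packing counterpart of a covering theorem of Kahn and Kayll [13], who also combine small triple masses with the matching polytope. The merging in Step 2 adapts an idea of Chekuri, Vondrák and Zenklusen [3].

▶ **Lemma 10.** *For every $p$ and $\epsilon>0$ there is $\delta>0$ such that the following holds. If $x$ is a fractional matching of a rank-$p$ hypergraph $H$, it satisfies the odd-set condition, and every triple has mass at most $\delta$, then $\nu_w(H)\ge(1-\epsilon)w(x)$ for all nonnegative weights $w$.*

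**Proof.** It suffices to obtain the factor $1-O(\epsilon)$ for small $\epsilon$. We will contract a random family of disjoint heavy pairs and apply Lemma 9.

*Step 1: separating heavy and light pairs.* Choose thresholds $1=\eta_0>\eta_1>\dots>\eta_I$, where $I=\lceil p^2/\epsilon\rceil$. Each $\eta_{i+1}$ is taken small enough, in terms of $p$, $\epsilon$ and $\eta_i$, to satisfy the requirements of Step 3.

An edge contains fewer than $p^2$ pairs. So for some $i$, the edges containing a pair of mass in $[\eta_{i+1},\eta_i)$ contribute at most $\epsilon w(x)$ to $w(x)$. Discard these edges, and write $\eta=\eta_i$ and $\eta'=\eta_{i+1}$. Call a pair *heavy* if its original mass is at least $\eta$. Every other pair inside a remaining edge has mass below $\eta'$.

A *unit* is a heavy pair or a single vertex. A vertex lies in at most $p/\eta$ heavy pairs, so a unit meets at most $\Delta=\lceil2p/\eta\rceil+2$ other units. Choose $\delta$ so that $\delta\le\eta'/\Delta$ for every possible $i$.

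Partition each remaining edge $e$ into units as follows. Take the heavy pairs inside $e$ that meet no other heavy pair inside $e$, and take all other vertices singly. Call these *the units of $e$*. We claim:

(∗) The edges having two given distinct units among their units have total $x$-value at most $\eta'$.

If one of the two units is a pair, all these edges contain a fixed triple. If the units are two vertices forming a pair that is not heavy, the claim follows from the choice of $i$. If they form a heavy pair, each of these edges contains another heavy pair meeting it, and hence one of at most $\Delta$ fixed triples. This proves (∗).

Let $\xi_U$ be the total $x$-value of the edges having $U$ as a unit. A *packing* is a family of disjoint units. The values $\xi_U$ on heavy pairs form a fractional matching of a graph, and they inherit the odd-set condition from $x$. By Edmonds' theorem, they are the marginals of a random matching of heavy pairs. This matching leaves each vertex $v$ uncovered with probability at least $\xi_{\{v\}}$. Adding uncovered vertices with suitable probabilities gives a random packing that contains each unit $U$ with probability exactly $\xi_U$.

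*Step 2: making the packing locally determined.* Put $\sigma=\epsilon/\Delta$, and let $L=2^d\ge p/(\epsilon\sigma^2)$ with $d$ minimal. Draw $L$ independent packings from Step 1, and let $f_U$ be the fraction that contain $U$. By Chebyshev's inequality, $\Pr[f_U<\xi_U-\sigma]\le\epsilon/p$.

We may therefore fix the $L$ packings so that the edges having a unit with $f_U<\xi_U-\sigma$ contribute at most $\epsilon w(x)$. Discard these edges too, leaving the numbers $\xi_U$ unchanged.

Put $q=\epsilon/(2d)$, and choose an integer $m$ with $2(1-q)^{m/2}\le q$. We *merge* two packings $P$ and $P'$ as follows. Since units have at most two vertices, the intersection graph of $P\cup P'$ has maximum degree two.

1. Delete each unit independently with probability $q$.
2. Delete all remaining components with more than $m$ units.
3. In each remaining component, keep either the units of $P$ or those of $P'$. Decide by a fair coin attached to the component's first unit in a fixed order.

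The result is a packing. A unit deleted in the second operation has at least $m/2$ consecutive undeleted units in one of two directions. So each unit is deleted with probability at most $2q$, and $U$ is in the result with probability at least

$$(1-2q)\,\frac{\mathbf 1[U\in P]+\mathbf 1[U\in P']}2 .$$

Merge the $L$ packings along a complete binary tree, using fresh randomness at each node. The resulting packing $N_0$ satisfies $\Pr[U\in N_0]\ge(1-\epsilon)f_U$.

Finally, mark every unit independently with probability $\sigma$. Let $N$ consist of the units that are marked or in $N_0$, and that meet no other marked unit. Then $N$ is a packing, and it has three properties.

**(a)** Every unit $U$ of a remaining edge satisfies

$$\pi_U:=\Pr[U\in N]\ge(1-\sigma)^\Delta\big(\sigma+(1-\sigma)(1-\epsilon)f_U\big)\ge(1-\epsilon)^3\xi_U .$$

**(b)** Any family of at most $p$ disjoint units lies in $N$ with probability at least $s:=\sigma^p(1-\sigma)^{p\Delta}$. Indeed, it suffices that they are marked and their neighbors are not.

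**(c)** Whether $U\in N$ is determined by the independent choices attached to units within distance $r=d(m+2)+1$ of $U$, in the intersection graph of all units. Call two units *near* if their distance is at most $2r$. Each unit is near at most $Q=(\Delta+1)^{2r}$ units. If no unit of one family is near a unit of another, their intersections with $N$ are independent.

The numbers $s$ and $Q$ depend only on $p$, $\epsilon$ and $\eta$. In particular they do not depend on $\eta'$.

*Step 3: reweighting.* For a remaining edge $e$, let $A_e$ be the event that all its units lie in $N$. Put

$$x'_e=x_e\,\frac{\mathbf 1[A_e]}{\Pr[A_e]}.$$

Then $\mathbb E[x'_e]=x_e$, and $x'_e\le x_e/s$ by (b).

Fix a unit $U$ of a remaining edge. Let $Y_U$ be the total $x'$-value of the edges having $U$ as a unit. By (∗), those that also have another unit near $U$ contribute at most $Q\eta'/s$.

For each of the other edges $e$, let $A'_e$ be the event that its units other than $U$ lie in $N$. By (c), $\Pr[A_e]=\pi_U\Pr[A'_e]$. Summing over these edges,

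$$Y_U\le\frac{Q\eta'}s+\frac Z{\pi_U},\qquad\text{where}\quad Z=\sum_ex_e\frac{\mathbf 1[A'_e]}{\Pr[A'_e]} .$$

We have $\mathbb E[Z]\le\xi_U\le1$. By (c) and (∗), the terms correlated with any given term come from edges of total $x$-value at most $pQ\eta'$. Hence $\operatorname{Var}Z\le pQ\eta'/s^2$. Since $\pi_U\ge s$, Chebyshev's inequality and (a) show that, for $\eta'$ small enough,

$$\Pr\big[Y_U>(1-\epsilon)^{-3}+\epsilon\big]\le\epsilon s/p .$$

Call $U$ *overloaded* if this event occurs. Delete every edge that has an overloaded unit. The expected loss in $x'_e$ is at most $(x_e/s)\cdot p\cdot\epsilon s/p=\epsilon x_e$. Divide the remaining values by $(1-\epsilon)^{-3}+\epsilon$.

Now regard the units in $N$ as vertices, and each edge with positive value as the set of its units. We have obtained a fractional matching of this hypergraph, and for some outcome its weight is at least $(1-O(\epsilon))w(x)$. By (∗), its pair masses are at most $\eta'/s$, which is at most $\delta_0$ for $\eta'$ small enough. Lemma 9 gives a matching of weight at least $(1-O(\epsilon))w(x)$. The units in $N$ are disjoint, so this is also a matching of $H$. ◀

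### 3.4 Proof of Theorem 1

Take $p=3$ and $\beta=1/3$, and let $\lambda=\varphi^{-1}(1/3)$. Then

$$\rho=2.86106\ldots,\qquad \lambda=3\ln\frac{e^{1/3}+2}3=0.37161\ldots$$

Let $\epsilon$ be a small constant, take $\delta\le 1$ from Lemma 10, and let $K\ge8/(\epsilon\delta)$ be a large constant. Lemma 5 gives the space bound. Put $\theta=1/5$.

*Mixing the two rules.* For $o\in\mathrm{Opt}\cap H$, define its *surplus*

$$g(o)=\big(w(o)-(1-\theta)a(o)-\theta h(o)\big)^+ .$$

For $o\in\mathrm{Opt}\setminus H$, put $g(o)=0$. Let $O$ consist of the edges with positive surplus.

Apply Lemma 6 to the family $F$ of edges of $H_A$ that meet no edge of $O$. On $F$ we have $w_O=w$, and $w(F)/K\ge\Gamma_A-\sum_{o\in O}a(o)$. We obtain $x^A$ with

$$(1+\epsilon)w_O(x^A)\ge\Gamma_A-\sum_{o\in O}a(o).$$

Let $x^B$ be given by Lemma 8, and put $x=(1-\theta)x^A+\theta x^B$. For every set $S$ of odd size at least 3,

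$$x[S]\le\frac45\Big(\frac{|S|-1}2-\frac18\Big)+\frac15\cdot\frac{|S|}2=\frac{|S|-1}2 .$$

In rank three a triple lies in at most one edge, so its mass is at most $\delta$. Lemma 10 therefore applies to $x$ with the weights $w_O$. Together with (2), it gives

$$(1+O(\epsilon))\,\nu_w(H)\ge(1-\theta)\Gamma_A+\theta\Gamma_B+\sum_{o\in\mathrm{Opt}}g(o). \tag{3}$$

*Charging to the optimum.* The edges of $\mathrm{Opt}$ are disjoint, and $\sum_va(v)\le3\Gamma_A$. By Lemma 7 and (3),

$$(1+O(\epsilon))\,\nu_w(H)\ge\sum_{o\in\mathrm{Opt}}c(o),\qquad c(o):=\frac{1-\theta}3a(o)+\frac\theta\rho b(o)+g(o). \tag{4}$$

Let $\mu=(1-\theta)/3+\theta/\rho$. If $o\notin H$, both rules rejected it, so $c(o)\ge\mu\,w(o)/(1+\epsilon)$.

Suppose $o\in H$. Using $z^+\ge z/3$ in the definition of $g(o)$, we get

$$c(o)\ge\frac{w(o)}3+\theta\Big(\frac{b(o)}\rho-\frac{h(o)}3\Big).$$

We have $\varphi'(\lambda)=\beta\big(\frac13+\frac1{e^\beta-1}\big)=\rho/3$. Since $\varphi$ lies above its tangent at $\lambda$,

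$$\frac{\varphi(z)}\rho-\frac z3\ge\frac13\Big(\frac1\rho-\lambda\Big)\qquad\text{for all }z\in[0,1].$$

The right side is negative. Substitute $z=\ell_v(t)$, integrate over $0\le t\le w(o)$, and sum over the at most three vertices of $o$. This gives $b(o)/\rho-h(o)/3\ge(1/\rho-\lambda)w(o)$, and so

$$c(o)\ge\Big(\mu-\theta\big(\lambda-\tfrac13\big)\Big)w(o).$$

Insert both bounds on $c(o)$ into (4), and use $w(\mathrm{Opt}\cap H)\le\nu_w(H)$. We obtain

$$w(\mathrm{Opt})\le(1+O(\epsilon))\,\frac{1+\theta(\lambda-1/3)}{(1-\theta)/3+\theta/\rho}\;\nu_w(H). \tag{5}$$

For $\theta=1/5$ the fraction is less than $2.99395$. A small enough $\epsilon$ gives ratio $2.994$. ◀

## 4 Extensions

Figure 1 compares our ratios with the previous ones.

| Problem | Previous | This paper |
|---|---|---|
| Rank 3, weighted | 3 [16] | 2.994 |
| Rank 3, unweighted | 3 (greedy) | 2.971 |
| Rank $p$, weighted, each pair in $\operatorname{polylog}n$ edges | $p$ [16] | $(1+o(1))\ln p$ |
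| Rank $p$, weighted, each triple in $\operatorname{polylog}n$ edges | $p$ [16] | $(\frac32+o(1))\ln p$ |

**Figure 1** One-pass semi-streaming ratios for fixed rank, without $\epsilon$ terms. The $o(1)$ terms tend to zero as $p$ grows. The previous algorithms run in polynomial time, while ours end with an exhaustive search.

### 4.1 Unweighted Hypergraphs

Without weights, the convex rule satisfies the odd-set condition by itself.

▶ **Lemma 11.** *Let $p=3$, $\beta=1/3$ and $K\ge60$, and let all weights be 1. Then the vector with value $1/K$ on each edge of $H_B$ satisfies the odd-set condition.*

**Proof.** By induction, all gains are 1 and all heights are 0 or 1. So at all times $b(v)=\varphi(z_v)$, where $z_v\le1$ is the degree of $v$ in $H_B$ divided by $K$. Let $u,v$ be two vertices of an edge about to be stored. Then $\varphi(z_u)+\varphi(z_v)<1$, and convexity gives $z_u+z_v<2\varphi^{-1}(1/2)<1.09$. Just after the edge is stored, $z_u+z_v\le9/8$.

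Fix $S$ with $|S|\ge3$. Replace each stored edge that has at least two vertices in $S$ by one pair of those vertices, with value $1/K$. This gives an ordered multigraph on $S$. The *load* of a vertex is the total value of its pairs. For $C\subseteq S$, let $\operatorname{sl}(C)$ be $|C|$ minus twice the total value of the pairs inside $C$. We must show that $\operatorname{sl}(S)\ge1$.

Every nonempty $C$ has $\operatorname{sl}(C)\ge7/8$. This is clear if $C$ contains no pair of the multigraph. Otherwise, counting only pairs inside $C$, the endpoints of its last pair have total load at most $9/8$, and all other loads are at most 1.

We may assume the multigraph is nonempty. Let $uv$ be its last pair, and let $Z$ be the sum of $1-\text{load}$ over $S\setminus\{u,v\}$. Since $\operatorname{sl}(S)\ge7/8+Z$, it suffices to show $Z\ge1/8$.

If every pair is a copy of $uv$, then $Z\ge1$. Otherwise consider the last pair different from $uv$. If it avoids both $u$ and $v$, then $Z\ge7/8$. So suppose it contains $u$, and let $y_u,y_v$ be the loads of $u,v$ just after it is added. Its other endpoint has final load at most $9/8-y_u$, so

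$$y_u\le Z+\tfrac18 .$$

The bound on $\operatorname{sl}(C)$ for $C=S\setminus\{u,v\}$ and for $C=S\setminus\{u\}$ gives

$$Z+y_u+y_v\ge\tfrac78,\qquad Z+(1-y_v)+y_u\ge\tfrac78 .$$

Adding these gives $Z+y_u\ge3/8$. Hence $Z\ge1/8$. ◀

**Proof of Theorem 2.** The vector of Lemma 8 is bounded entrywise by that of Lemma 11, so it satisfies the odd-set condition. The argument of §3.4 is therefore valid with $\theta=1$. The fraction in (5) becomes $\rho(\lambda+2/3)<2.9707$. With $W=1$, Lemma 5 shows that $O(n)$ edges are stored. ◀

### 4.2 Higher Ranks

**Proof of Theorem 3.** Run only the convex rule, with $\beta$ chosen so that $\rho\le\rho_p+\epsilon$. Take $K=O(D)$ large enough that $D/K\le\min(\delta_0,\delta)$, where $\delta_0$ and $\delta$ come from Lemmas 9 and 10. Lemma 5 gives the space bound.

By Lemma 8 with $O=\emptyset$, there is a fractional matching $x$ with entries at most $1/K$ and $w(x)\ge\Gamma_B$. By Lemma 7, the rejected edges of $\mathrm{Opt}$ have total weight at most $(1+\epsilon)^2\rho\,\Gamma_B$. Its stored edges form a matching of $H_B$. Thus

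$$w(\mathrm{Opt})\le(1+\epsilon)^2\rho\,w(x)+\nu_w(H_B).$$

In the first case, pair masses are at most $D/K$, and Lemma 9 applies to $x$. In the second case, triple masses are at most $D/K$. Since $|S|/3\le(|S|-1)/2$ for $|S|\ge3$, Lemma 10 applies to $\frac23x$. Rescaling $\epsilon$ completes the proof. ◀

## 5 Lower Bounds for Greedy Weight Classes

Crouch and Stubbs [4] gave graphs on which exact post-processing of their greedy matchings has ratio approaching 3.5, and conjectured that these are the worst case. A proof of the conjecture was announced in the preprint [10]. The following construction shows that the conjecture, as stated in [4], fails for small $\epsilon$.

**Proof of Theorem 4.** Let $t_k=(1+\epsilon)^{-k}$ and $n_k=\lceil N(1-t_k)\rceil$ for $1\le k\le m$. Here $N$ is even and large enough that $n_1<\dots<n_m$. Take vertices $u_i,v_i$ for $1\le i\le n_m$, and two kinds of edges.

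- The edges of *level $k$* are $u_iv_j$ with $i+j=n_k+1$. They have weight $t_k$.
- Each of $u_i$ and $v_i$ has a *pendant* edge to a private vertex. Its weight is $t_k$ for the least $k$ with $i\le n_k$.

Edges arrive in increasing order of weight, with level edges first among those of equal weight.

The substream of weights at least $t_k$ begins with level $k$. This level is a perfect matching of $\{u_i,v_i:i\le n_k\}$, and every other edge of the substream meets this set. So the algorithm remembers only level edges.

Give $u_i$ and $v_i$ the value $y_i=(\frac12-\frac{i-1}N)^+$. An edge $u_iv_j$ of level $k$ satisfies

$$y_i+y_j\ge1-\frac{n_k-1}N\ge t_k .$$

Every matching of remembered edges therefore has weight at most $2\sum_iy_i\le N/4+1/2$.

On the other hand, $i\le n_k$ holds exactly when $t_k<1-(i-1)/N$. So each pendant edge at index $i$ has weight at least $(1-\frac{i-1}N)/(1+\epsilon)$. The pendant edges form a matching of weight at least

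$$\frac2{1+\epsilon}\int_0^{N(1-t_m)}\Big(1-\frac zN\Big)dz=\frac{N(1-t_m^2)}{1+\epsilon}.$$

Choosing first $m$ and then $N$ large enough makes the ratio exceed $c$. ◀

## 6 Conclusion

The best one-pass semi-streaming ratio in rank three lies between 2, by [1], and 2.994. We do not expect our constant to be tight. It would also be useful to achieve a ratio below 3 in polynomial time. Our analysis uses the stored part of $\mathrm{Opt}$, which we recover only by exhaustive search.

We have not shown that greedy can be beaten on unrestricted hypergraphs of rank $p\ge4$. The convex rule works in every rank, but triples can then have large mass. Both the use of Edmonds' theorem and the merging step in Lemma 10 need units of at most two vertices.

Finally, Garg, Jordan and Svensson [7] extended local ratio from graphs to the intersection of two matroids. We leave open whether a ratio below 3 is possible for three matroids given by separate oracles.

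## References

1. S. Assadi, M. Jiang, and M. Xiang. Semi-streaming matching in a single pass II: Greedy is optimal. arXiv:2607.14656, 2026.
2. N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.
3. C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.
4. M. Crouch and D. M. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. In *APPROX-RANDOM*, pages 96–104, 2014.
5. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B, 1965.
6. J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science*, 348(2–3), 2005.
7. P. Garg, L. Jordan, and O. Svensson. Semi-streaming algorithms for submodular matroid intersection. In *IPCO*, 2021.
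8. J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.
9. M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. Submodular maximization subject to matroid intersection on the fly. arXiv:2204.05154, 2022.
10. E. Grigorescu, M. Monemizadeh, and S. Zhou. Streaming weighted matchings: Optimal meets greedy. arXiv:1608.01487, 2016.
11. C.-C. Huang and F. Sellier. Semi-streaming algorithms for submodular function maximization under $b$-matching constraint. In *APPROX-RANDOM*, 2021.
12. J. Kahn. Asymptotically good list-colorings. *Journal of Combinatorial Theory, Series A*, 73(1), 1996.
13. J. Kahn and P. M. Kayll. Fractional v. integral covers in hypergraphs of bounded edge size. *Journal of Combinatorial Theory, Series A*, 78(2), 1997.
14. A. Paz and G. Schwartzman. A $(2+\epsilon)$-approximation for maximum weight matching in the semi-streaming model. In *SODA*, 2017.
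15. N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory, Series A*, 51(1), 1989.
16. H. Reinstädtler, S M Ferdous, A. Pothen, B. Uçar, and C. Schulz. Semi-streaming algorithms for hypergraph matching. arXiv:2502.13636, 2025.
17. T. Tröbst and R. Udwani. Almost tight bounds for online hypergraph matching. *Operations Research Letters*, 2024.
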